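# Complexity of Linear Minimization and Projection on the Nuclear Norm-Ball for Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nuclear norm-ball is the standard example of a set on which linear minimizations are much cheaper than projections. The usual comparison, however, sets an iterative method for the first task against a full singular value decomposition for the second. We determine how many matrix-vector products each task requires, leading constants included, when the input is an $n\times n$ standard Gaussian matrix. As the relative error $\varepsilon$ tends to $0$, a linear minimization takes $(9n\ln^2(1/\varepsilon)/2)^{1/3}$ products to leading order, and a projection onto the ball of radius $r$ takes $2(15\pi rn/8)^{2/5}$ more. The lower bounds hold for all adaptive randomized algorithms. On the unit ball, the advantage of linear minimization is therefore a factor of order at most $n^{1/15}$, and it disappears at high accuracy.

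## 1 Introduction

Let $Y\in\mathbb R^{n\times n}$ and let $\mathcal C_r=\{X\in\mathbb R^{n\times n}\mid\|X\|_{\rm nuc}\le r\}$ be the nuclear norm-ball of radius $r>0$. We study the two problems

$$\min_{X\in\mathcal C_r}\langle X,Y\rangle\qquad\text{and}\qquad\min_{X\in\mathcal C_r}\|X-Y\|_{\rm F}.\tag{1}$$

The Frank-Wolfe algorithm solves the first at every iteration, and projected gradient methods solve the second. The difference in cost is a main reason for using the former in low-rank optimization [10].

Combettes and Pokutta [5] compared the two tasks on several sets. For $\mathcal C_1$, they solve the linear minimization with the Lanczos algorithm and the projection with a full singular value decomposition (SVD). On Gaussian inputs, they observe a ratio of running times that grows with $n$ [5, Fig. 2]. This compares two particular methods. It leaves open how large the gap is on these inputs when both tasks are solved optimally with the same access to $Y$.

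**Contributions.** We answer this question for algorithms that access $Y$ through matrix-vector products. We give the asymptotically exact complexity of both tasks and show that the extra cost of a projection is additive and independent of the accuracy. We also find the smallest error achievable for a projection with fewer products. A single Golub-Kahan recurrence attains all the bounds. The main tool is a lower bound derived from level repulsion: an algorithm converging faster would force two singular values of $Y$ to be close more often than their joint law allows.

**Remark 1.1.** Our results are average-case statements for the ensemble in the left panel of [5, Fig. 2]. They count matrix-vector products in exact arithmetic. They do not give lower bounds on the number of arithmetic operations of methods that read $Y$ entrywise.

## 2 Preliminaries

### 2.1 Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For a vector $\psi$ and a square matrix $T$, we obtain $\psi_{>j}$ and $T_{>j}$ by deleting the indices $1,\dots,j$. A matrix is *Gaussian* if its entries are independent and standard normal.

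From now on, $Y$ is Gaussian, with SVD $\sum_i\sigma_iu_iv_i^\top$ and $\sigma_1>\dots>\sigma_n$. Soft-thresholding at level $\theta$ is $S_\theta(Y)=\sum_i(\sigma_i-\theta)_+u_iv_i^\top$, and is defined likewise for any matrix. The solutions to (1) are

$$X_{\rm lin}=-ru_1v_1^\top\qquad\text{and}\qquad X_{\rm proj}=S_\theta(Y),$$

where $\theta\ge0$ is the smallest level such that $\|S_\theta(Y)\|_{\rm nuc}\le r$.

All limits are taken as $n\to+\infty$. Parameters may depend on $n$ unless they are called fixed. An event holds *with high probability* (w.h.p.) if its probability tends to $1$, and $o_{\mathbb P}$ and $\mathcal O_{\mathbb P}$ denote orders in probability. We set

$$h=n^{-1/6}\qquad\text{and}\qquad\Phi(y)=\frac43\left(\frac yh\right)^{3/2}=\frac43n^{1/4}y^{3/2}.$$

An *algorithm* makes $t$ products of the form $Yv$ or $Y^\top u$ and returns a matrix $\hat X$. Its queries and output are arbitrary measurable functions of the previous answers and of a random seed independent of $Y$. It *succeeds* if

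$$\|\hat X-X^*\|_{\rm F}\le\varepsilon\|X^*\|_{\rm F},$$

where $X^*$ is the solution sought. We use the distance to the solution because the projection objective is very flat here: $\hat X=0$ is already optimal up to $r\sigma_1/\|Y\|_{\rm F}=\mathcal O_{\mathbb P}(r/\sqrt n)$.

A task *has complexity* $t^*$ if the following two statements hold for every fixed $\delta\in\left]0,1\right[$. Some algorithm making at most $(1+\delta)t^*$ products succeeds w.h.p., and every algorithm making at most $(1-\delta)t^*$ products fails w.h.p.

### 2.2 The Golub-Kahan algorithm

Golub-Kahan bidiagonalization [9] is the Lanczos algorithm for singular values. Algorithm 1 runs it for $t$ steps and then solves a small version of (1). Both outputs belong to $\mathcal C_r$. The floor $\theta_0$ is needed only in Section 3.4.

> **Algorithm 1** Golub-Kahan for problems (1)
>
> **Input:** Number of products $t\ge2$, radius $r$, floor $\theta_0\ge0$.
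>
> 1. $w_0\leftarrow0$, $\beta_0\leftarrow0$, $w_1\leftarrow e_1$
> 2. **for** $j=1$ **to** $t$ **do**
> 3. $\quad z\leftarrow Yw_j-\beta_{j-1}w_{j-1}$ if $j$ is odd, else $z\leftarrow Y^\top w_j-\beta_{j-1}w_{j-1}$
> 4. $\quad\beta_j\leftarrow\|z\|$, $w_{j+1}\leftarrow z/\beta_j$
> 5. **end for**
> 6. $U\leftarrow(w_j)_{j\le t\text{ even}}$, $V\leftarrow(w_j)_{j\le t\text{ odd}}$, $B\leftarrow U^\top YV$
> 7. $\hat X_{\rm lin}\leftarrow-r(U\hat u)(V\hat v)^\top$, where $(\hat u,\hat v)$ is the top singular pair of $B$
> 8. $\hat X_{\rm proj}\leftarrow US_{\hat\theta}(B)V^\top$, where $\hat\theta\ge\theta_0$ is smallest such that $\|S_{\hat\theta}(B)\|_{\rm nuc}\le r$

The matrix $B$ is bidiagonal with entries $\beta_1,\dots,\beta_{t-1}$, so Line 6 needs no further product.

Computing $S_\theta(Y)$ from a partial bidiagonalization is common practice [4], and low-rank projections in gradient methods are analyzed in [8]. On any compact convex set, one projection yields an approximate linear minimization [21]. Worst-case guarantees for Krylov methods are given in [12, 14, 15], and their convergence for a given limiting spectrum is studied in [13]. Lower bounds for adaptive algorithms are known for principal components [19], for the top eigenvalue [3], and for low-rank approximation [1, 22]. They use specially chosen distributions and determine orders of magnitude.

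For Gaussian matrices, it is a known rule of thumb that a leading block of the tridiagonal form, of size of order $n^{1/3}$, approximates the top eigenvalue well [7]. The stochastic Airy operator [17] explains this rule, and it guides our upper bounds. We are not aware of earlier matching lower bounds, or of an average-case analysis of the projection.

### 2.3 Gaussian matrices

Let $G\in\mathbb R^{p\times q}$ be Gaussian, where $p,q\le n$ and $2n-p-q=o(n)$. Denote its singular values by $s_1>s_2>\cdots$ and let

$$\mu=\sqrt p+\sqrt q=2\sqrt n-(1+o(1))\frac{2n-p-q}{2\sqrt n}.\tag{2}$$

We use four known facts, stated for $p\ge q$. The case $p<q$ follows by transposition.

**(G1)** On $\{s_1>\dots>s_q>0\}$, the singular values have a density proportional to $\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{p-q}e^{-s_i^2/2}$; see [20, Eq. (2.9)]. By orthogonal invariance, they are independent of the singular vectors.

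**(G2)** After centering and scaling, $(s_1^2,s_2^2)$ converges in law to the two rightmost points of the edge process of the Gaussian orthogonal ensemble [11], [20, Thm. 1]. These points are almost surely distinct. In our normalization, this gives $s_1-\mu=\mathcal O_{\mathbb P}(h)$ and $h/(s_1-s_2)=\mathcal O_{\mathbb P}(1)$.

**(G3)** If $n^\xi h\le y=o(\sqrt n)$ for some fixed $\xi>0$, then for $\kappa\in\{0,1,2\}$,

$$\sum_{i:\,s_i>\mu-y}(s_i-\mu+y)^\kappa=(1+o_{\mathbb P}(1))\,c_\kappa n^{1/4}y^{\kappa+3/2},\qquad(c_0,c_1,c_2)=\left(\frac4{3\pi},\frac8{15\pi},\frac{32}{105\pi}\right).$$

Indeed, by rigidity [2, Thm. 2.10], w.h.p. every $s_i$ with $i\le q/2$ lies within $n^{\xi/2}h=o(y)$ of the corresponding quantile of the Marchenko-Pastur law. At distance $z=o(\sqrt n)$ below $\mu$, these quantiles have density $(1+o(1))(2/\pi)n^{1/4}\sqrt z$. Integrating $(y-z)^\kappa$ against this density gives the formula.

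**(G4)** Run to completion on $G$, the recurrence of Algorithm 1 yields independent variables $\beta_1,\dots,\beta_{2q-1}$, with $\beta_{2i-1}\sim\chi_{p-i+1}$ and $\beta_{2i}\sim\chi_{q-i}$ [6, 18]. Let $T\in\mathbb R^{2q\times2q}$ be symmetric and tridiagonal, with zero diagonal and off-diagonal entries $\beta_j$. Then $T$ represents $\left(\begin{smallmatrix}0&G\\G^\top&0\end{smallmatrix}\right)$ on the invariant subspace with orthonormal basis $(0,w_1),(w_2,0),(0,w_3),\dots$ In particular, for $G=Y$, its eigenvalues are $\pm\sigma_i$ and the eigenvector for $\sigma_i$ represents $(u_i,v_i)/\sqrt2$.

Now consider any algorithm making $t=o(n)$ products. We can assume that its queries on each side are orthonormal, since components along earlier queries bring no information and a redundant query can be replaced by a new one. Let $\mathcal F$ be the $\sigma$-algebra generated by the seed and the answers. Let $U_\perp\in\mathbb R^{n\times p}$ and $V_\perp\in\mathbb R^{n\times q}$ be $\mathcal F$-measurable orthonormal bases of the orthogonal complements of the left and right queries respectively. Thus $p+q=2n-t$. We call $W=U_\perp^\top YV_\perp$ the *unseen block*. The following observation is standard; see [3, 19] for closely related statements.

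**Lemma 2.1.** *The matrix $Y-U_\perp WV_\perp^\top$ is $\mathcal F$-measurable, and $W$ is Gaussian conditionally on $\mathcal F$.*

*Proof.* We proceed by induction on $t$, the case $t=0$ being clear. A new right query is $V_\perp z$ for an $\mathcal F$-measurable unit vector $z$. Given $\mathcal F$, its answer carries the same information as $Wz$. By orthogonal invariance, the restriction of $W$ to $z^\perp$ is Gaussian and independent of $Wz$. This restriction is the new unseen block. Left queries are symmetric. ∎

An asymptotic statement valid for every sequence $(p,q)$ with $p+q=2n-t$ holds uniformly over these pairs, as one can select the worst pair for each $n$. We may therefore apply such statements to $W$ conditionally on $\mathcal F$. In that context, $\mu$ and $s_i$ refer to $W$.

## 3 Projections versus linear minimizations on Gaussian inputs

Define

$$L=\left(\frac92\,n\ln^2\frac1\varepsilon\right)^{1/3}\qquad\text{and}\qquad R=2\left(\frac{15\pi}8\,rn\right)^{2/5}.$$

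Table 1 collects our results. For projections, we assume throughout that

$$n^{-1/6+\xi}\le r=o(n^{3/2})\qquad\text{for some fixed }\xi>0.\tag{3}$$

This covers $r=1$ and nearly all radii of interest. Indeed, $\|Y\|_{\rm nuc}$ is of order $n^{3/2}$, and if $r=o(n^{-1/6})$ then $X_{\rm proj}=-X_{\rm lin}$ w.h.p. by (G2).

**Table 1.** Complexities in matrix-vector products on $\mathcal C_r$ for a Gaussian input. When $\varepsilon\to0$, we assume that $\ln(1/\varepsilon)=o(n)$.

| Task | Accuracy | Complexity | Reference |
|---|---|---|---|
| Linear minimization | $\varepsilon\to0$ | $L$ | Section 3.3 |
| Projection | fixed $\varepsilon\in\left]0,1\right[$ | $(1-\varepsilon^{4/7})R$ | Section 3.4 |
| Projection | $\varepsilon\to0$ | $L+R$ | Section 3.5 |

For comparison, inserting the gaps of $Y$ into the gap-dependent bound for block Krylov methods [15] gives $\mathcal O(n^{1/3}\ln(n/\varepsilon))$ and $\mathcal O(R\ln(n/\varepsilon))$ products for the two tasks. The ratio of these two bounds does not decrease with $\varepsilon$.

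The quantities $L$ and $R$ arise as follows. First,

$$\Phi\left(\frac L{2\sqrt n}\right)=\frac{\sqrt2}3\frac{L^{3/2}}{\sqrt n}=\ln\frac1\varepsilon.\tag{4}$$

Second, $d=R/(2\sqrt n)$ solves $c_1n^{1/4}d^{5/2}=r$. By (3), we have $n^{2\xi/5}h\le d=o(\sqrt n)$. Thus, (G3) and monotonicity in $y$ give

$$\theta=2\sqrt n-(1+o_{\mathbb P}(1))d,\qquad\operatorname{rank}X_{\rm proj}=(1+o_{\mathbb P}(1))\frac{\Phi(d)}\pi,\qquad\|X_{\rm proj}\|_{\rm F}^2=(1+o_{\mathbb P}(1))c_2n^{1/4}d^{7/2}.\tag{5}$$

Sections 3.1–3.2 determine how fast the span of the queries can capture the top singular vectors. Sections 3.3–3.5 then establish the three rows of the table.

### 3.1 The Golub-Kahan queries

Let $T$ be the matrix of (G4) for $G=Y$, and let $\mu_j=\sqrt{n-\lfloor j/2\rfloor}+\sqrt{n-\lceil j/2\rceil}$. Note that $\mu_0=2\sqrt n$ and $\mu_j-\mu_{j+1}\ge1/(2\sqrt n)$.

**Lemma 3.1.** *Suppose that $\varepsilon\to0$, $\ln(1/\varepsilon)=o(n)$, and $j=o(n)$, and fix $\delta>0$. Then, w.h.p., every unit eigenvector $\psi$ of $T$ with eigenvalue $\sigma\ge\mu_j$ satisfies*

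$$\|\psi_{>j+\lceil(1+\delta)L\rceil}\|\le\varepsilon^{1+\delta}.$$

*Proof.* Fix an integer $K\ge3$, and let $\ell=\lfloor(1+\delta)L/K\rfloor$ and $j_i=j+i\ell$. The norm of $T_{>j_i}$ is that of the unseen block after $j_i$ steps of Algorithm 1. Since $h=o(\ell/\sqrt n)$, Lemma 2.1 and (G2) show that w.h.p., for $i=1,\dots,K-1$,

$$\|T_{>j_i}\|\le\mu_{j_i}+\frac\ell{2\sqrt n}\le\mu_j-\frac{(i-1)\ell}{2\sqrt n}=:\nu_i.$$

As $0<\nu_i\le2\sqrt n$, we have $\sigma/\nu_i\ge1+(i-1)\ell/(4n)$.

Let $x=\psi_{>j_i}$. Only the first entry of $(T_{>j_i}-\sigma I)x$ can be nonzero. Hence, for any polynomial $P$ of degree $\ell$, the vectors $P(T_{>j_i})x$ and $P(\sigma)x$ agree outside their first $\ell$ entries. Take $P=C_\ell(\cdot/\nu_i)$, where $C_\ell$ is the Chebyshev polynomial of the first kind. Then $\|P(T_{>j_i})\|\le1$, so

$$\|\psi_{>j_{i+1}}\|\le\frac{\|\psi_{>j_i}\|}{C_\ell(\sigma/\nu_i)}\le2\exp\left(-(1-o(1))\,\ell\sqrt{\frac{(i-1)\ell}{2n}}\right)\|\psi_{>j_i}\|,$$

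where we used $C_\ell(\cosh\alpha)\ge e^{\ell\alpha}/2$ and $\ell=o(n)$. Multiply these inequalities and use $\sum_{i=1}^{K-1}\sqrt{i-1}\ge\frac23(K-2)^{3/2}$. By (4),

$$\|\psi_{>j_K}\|\le2^K\exp\left(-(1-o(1))(1-2/K)^{3/2}(1+\delta)^{3/2}\ln\frac1\varepsilon\right).$$

It suffices to choose $K$ such that $(1-2/K)^{3/2}(1+\delta)^{1/2}>1$. ∎

### 3.2 Arbitrary queries

We now show that no choice of queries improves on the rate in Lemma 3.1. We need two estimates, proved in Appendix A. The first quantifies level repulsion. The second bounds the cost of moving the top singular value while keeping the others in place.

**Lemma 3.2.** *For all $k<n$ and $\Delta,m>0$,*

$$\mathbb P(\sigma_k-\sigma_{k+1}\le\Delta)\;\mathbb P(\sigma_k-\sigma_{k+1}\ge m)\le121\,\frac{\Delta^2}{m^2}.$$

**Lemma 3.3.** *Let $G$ be as in Section 2.3 and let $f$ be the conditional density of $s_1$ given the other singular values. Suppose that $y/h\to+\infty$, $y=o(\sqrt n)$, and $2n-p-q=\mathcal O(y\sqrt n)$, and fix $\delta>0$. Then, w.h.p.,*

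$$f(s)\ge h^{-1}e^{-(1+\delta)\Phi(y)}\qquad\text{for all }s\in[s_1,\mu+y].$$

The idea is to increase the top singular value of the unseen block, which changes none of the answers. If the queries nearly contain the top $k$ singular vectors of $Y$, then $\sigma_1,\dots,\sigma_k$ barely move while $\sigma_{k+1}$ rises and almost meets $\sigma_k$. Lemma 3.2 limits how often this can happen.

**Theorem 3.4.** *Fix $\delta\in\left]0,1\right[$. Let $k$, $y$, and $m$ be deterministic and satisfy $y/h\to+\infty$, $y=o(\sqrt n)$, and*

$$\frac{h^2}{m^2\,\mathbb P(\sigma_k-\sigma_{k+1}\ge m)}\le e^{o(\Phi(y))}.\tag{6}$$

*Let $\eta=e^{-(1+\delta)\Phi(y)}$. For any algorithm making $t=\mathcal O(y\sqrt n)$ products, the probability of the following event tends to $0$:*

$$\mathcal E=\left\{\sigma_k\le\mu+y,\quad\sum_{i\le k}\|U_\perp^\top u_i\|^2\le\eta^2,\quad\sum_{i\le k}\|V_\perp^\top v_i\|^2\le\eta^2\right\}.$$

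*Proof.* Let $a,b\in\mathbb R^n$ be the images under $U_\perp$ and $V_\perp$ of the top singular pair of $W$, and define

$$Y(s)=Y+(s-s_1)ab^\top.$$

Then $Y(s_1)=Y$ and $a^\top Y(s)b=s$. Let $\mathcal G$ be generated by $\mathcal F$, the singular vectors of $W$, and $s_2,s_3,\dots$ By Lemma 2.1 and (G1), the map $s\mapsto Y(s)$ is $\mathcal G$-measurable, and the conditional density of $s_1$ given $\mathcal G$ is the function $f$ of Lemma 3.3. Writing $g(A)=\sigma_k(A)-\sigma_{k+1}(A)$, we obtain

$$\mathbb P(g(Y)\le14\eta y)=\mathbb E\int f(s)\,\mathbb 1_{\{g(Y(s))\le14\eta y\}}\,ds.\tag{7}$$

By (2), (G2), and Lemma 3.3, there is a constant $C$ such that, w.h.p.,

$$s_1\ge\mu-y,\qquad\sigma_1\le\mu+Cy,\qquad f\ge h^{-1}e^{-(1+\delta/2)\Phi(y)}\ \text{ on }[s_1,\mu+(1+\delta/10)y].\tag{8}$$

Here we applied Lemma 3.3 with $(1+\delta/10)y$ and $\delta/10$, and used $(1+\delta/10)^{5/2}\le1+\delta/2$. We now bound the integral in (7) from below when $\mathcal E$ and (8) hold.

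Write $a=a'+a''$ and $b=b'+b''$, where $a'$ and $b'$ are the orthogonal projections onto $\operatorname{span}\{u_i\}_{i\le k}$ and $\operatorname{span}\{v_i\}_{i\le k}$. As $a$ and $b$ are unit vectors in the ranges of $U_\perp$ and $V_\perp$, the event $\mathcal E$ gives $\|a'\|,\|b'\|\le\eta$. Let

$$D(s)=\sum_{i>k}\sigma_iu_iv_i^\top+(s-s_1)a''b''^\top\qquad\text{and}\qquad\tilde Y(s)=\sum_{i\le k}\sigma_iu_iv_i^\top+D(s).$$

Since $ab^\top-a''b''^\top=a'b^\top+a''b'^\top$,

$$\|Y(s)-\tilde Y(s)\|\le2\eta(s-s_1)\qquad\text{for all }s\ge s_1.\tag{9}$$

The continuous function $s\mapsto\|D(s)\|$ equals $\sigma_{k+1}$ at $s_1$ and tends to $+\infty$. Thus $\|D(s^*)\|=\sigma_k$ for some $s^*>s_1$. The two terms defining $\tilde Y(s^*)$ have orthogonal row spaces and orthogonal column spaces, so $g(\tilde Y(s^*))=0$.

To locate $s^*$, we use (9) and $\|a'\|\|b'\|+\|a''\|\|b''\|\le1$:

$$\begin{aligned}s^*=a^\top Y(s^*)b&\le\sigma_1\|a'\|\|b'\|+\sigma_k\|a''\|\|b''\|+2\eta(s^*-s_1)\\&\le\mu+y+Cy\eta^2+2\eta(s^*-\mu+y).\end{aligned}$$

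As $\eta\to0$, this gives $s^*\le\mu+(1+o(1))y$. For large $n$, it follows that $s^*-s_1\le3y$ and that $[s^*,s^*+\eta y]$ lies in the interval of (8). For all $s\in[s^*,s^*+\eta y]$, (9) yields $\|Y(s)-\tilde Y(s^*)\|\le7\eta y$, so $g(Y(s))\le14\eta y$ by Weyl's inequality.

Combining this with (7) and Lemma 3.2,

$$(\mathbb P(\mathcal E)-o(1))\,\frac{\eta y}h\,e^{-(1+\delta/2)\Phi(y)}\le\mathbb P(g(Y)\le14\eta y)\le\frac{121(14\eta y)^2}{m^2\,\mathbb P(g(Y)\ge m)}.$$

By (6) and $y/h=e^{o(\Phi(y))}$, we conclude that $\mathbb P(\mathcal E)\le o(1)+e^{-(\delta/2-o(1))\Phi(y)}\to0$. ∎

### 3.3 Linear minimization

**Theorem 3.5.** *Suppose that $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(n)$. Then linear minimization over $\mathcal C_r$ has complexity $L$, and Algorithm 1 attains it.*

*Proof.* By homogeneity, we can take $r=1$. Fix $\delta\in\left]0,1\right[$.

*Upper bound.* Let $\psi$ be the top unit eigenvector of $T$ and let $j=\lceil\delta L\rceil$. By (G2), $\sigma_1\ge\mu_j$ w.h.p. Lemma 3.1 then gives $\|\psi_{>J}\|\le\varepsilon^{1+\delta}$ w.h.p., where $J=j+\lceil(1+\delta)L\rceil$. Let $\ell=\lceil n^{1/3}\rceil$ and

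$$t=J+1+\ell=(1+2\delta+o(1))L.$$

Let $\zeta_i$ equal $1$ for $i\le J+1$, equal $0$ for $i\ge t$, and be affine in between. Set $x_i=\zeta_i\psi_i$. Using $T\psi=\sigma_1\psi$ and $\beta_i\le\sigma_1\le3\sqrt n$, we have w.h.p.

$$x^\top(\sigma_1I-T)x=\sum_i\beta_i(\zeta_i-\zeta_{i+1})^2\psi_i\psi_{i+1}\le\frac{\sigma_1}{\ell^2}\|\psi_{>J}\|^2\le3h\varepsilon^{2+2\delta}$$

and $\|x\|^2\ge1/2$. Let $\hat\psi$ be the top unit eigenvector of the leading $t\times t$ block of $T$, padded with zeros. Its Rayleigh quotient is at least that of $x$, so

$$(\sigma_1-\sigma_2)\left(1-\langle\hat\psi,\psi\rangle^2\right)\le\hat\psi^\top(\sigma_1I-T)\hat\psi\le6h\varepsilon^{2+2\delta}.$$

By (G2), $\|\hat\psi-\psi\|=\mathcal O_{\mathbb P}(\varepsilon^{1+\delta})$ for a suitable choice of sign. The vectors $\hat\psi$ and $\psi$ represent $(U\hat u,V\hat v)/\sqrt2$ and $(u_1,v_1)/\sqrt2$. Therefore $\|\hat X_{\rm lin}-X_{\rm lin}\|_{\rm F}\le2\|\hat\psi-\psi\|\le\varepsilon$ w.h.p. Since $\delta$ is arbitrary, this proves the upper bound.

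*Lower bound.* Consider an algorithm making $\lfloor(1-\delta)L\rfloor$ products, and let $\tilde X$ be a best rank-$1$ approximation of its output. With two more products, we can ensure that $U_\perp^\top\tilde X=0$ and $\tilde XV_\perp=0$. If the algorithm succeeds, then $\|\tilde X-X_{\rm lin}\|_{\rm F}\le2\varepsilon$, so $\|U_\perp^\top u_1\|\le2\varepsilon$ and $\|V_\perp^\top v_1\|\le2\varepsilon$.

We apply Theorem 3.4 with $\delta/2$ in place of $\delta$, and with

$$y=\left(1-\frac\delta2\right)\frac L{2\sqrt n},\qquad\text{so that}\qquad\eta\ge\varepsilon^{1-\delta^2/4}\tag{10}$$

by (4). Take $k=1$ and $m=h^2/y$. Then (6) holds by (G2), and $\sigma_1\le\mu+y$ w.h.p. by (2) and (G2). Since $2\varepsilon\le\eta$ for large $n$, the probability of success is at most $\mathbb P(\mathcal E)+o(1)\to0$. ∎

### 3.4 Projection at fixed accuracy

By (5), there is a deterministic level $\theta_0=2\sqrt n-(1-o(1))d$ such that $\theta\le\theta_0$ w.h.p. We use it as the floor in Algorithm 1.

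**Theorem 3.6.** *Assume (3), fix $\tau\in\left]0,1\right[$, and let $t=\lfloor\tau R\rfloor$. The output of any algorithm making $t$ products satisfies*

$$\frac{\|\hat X-X_{\rm proj}\|_{\rm F}}{\|X_{\rm proj}\|_{\rm F}}\ge(1-\tau)^{7/4}-o_{\mathbb P}(1),$$

*and Algorithm 1 with floor $\theta_0$ has relative error $(1-\tau)^{7/4}+o_{\mathbb P}(1)$. Hence, for fixed $\varepsilon\in\left]0,1\right[$, projection onto $\mathcal C_r$ has complexity $(1-\varepsilon^{4/7})R$.*

*Proof.* Let $P$ and $Q$ be any matrices with orthonormal columns and let $A=PS_{\theta_0}(P^\top YQ)Q^\top$. Whenever $\theta\le\theta_0$, we have $\|Y-X_{\rm proj}\|\le\theta_0$, so

$$\langle X_{\rm proj},A\rangle\ge\langle Y,A\rangle-\theta_0\|A\|_{\rm nuc}=\|A\|_{\rm F}^2.\tag{11}$$

Let $Z=U_\perp S_{\theta_0}(W)V_\perp^\top$. By (2), $\mu-\theta_0=(1-\tau+o(1))d$. Lemma 2.1, (G3), and (5) then give

$$\|Z\|_{\rm F}^2=\left((1-\tau)^{7/2}+o_{\mathbb P}(1)\right)\|X_{\rm proj}\|_{\rm F}^2.\tag{12}$$

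*Lower bound.* Given $\mathcal F$, the law of $S_{\theta_0}(W)/\|Z\|_{\rm F}$, taken to be $0$ if $Z=0$, is invariant under orthogonal transformations on both sides. Its entries are therefore centered and uncorrelated, with variance at most $1/(pq)$. As $\hat X$ is $\mathcal F$-measurable, Chebyshev's inequality yields $|\langle\hat X,Z\rangle|/\|Z\|_{\rm F}=o_{\mathbb P}(1)\|\hat X\|_{\rm F}$. By (11) with $A=Z$, w.h.p.

$$\|\hat X-X_{\rm proj}\|_{\rm F}\ge\frac{\langle X_{\rm proj}-\hat X,Z\rangle}{\|Z\|_{\rm F}}\ge\|Z\|_{\rm F}-o_{\mathbb P}(1)\left(\|X_{\rm proj}\|_{\rm F}+\|\hat X-X_{\rm proj}\|_{\rm F}\right).$$

The lower bound follows from (12).

*Upper bound.* We have $\sigma_i(B)\le\sigma_i$ for all $i$, so $\hat\theta=\theta_0$ whenever $\theta\le\theta_0$. By (11) with $A=\hat X_{\rm proj}$, w.h.p.

$$\|\hat X_{\rm proj}-X_{\rm proj}\|_{\rm F}^2\le\|X_{\rm proj}\|_{\rm F}^2-\|\hat X_{\rm proj}\|_{\rm F}^2.$$

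In the Golub-Kahan bases, $Y'=UBV^\top+U_\perp WV_\perp^\top$ differs from $Y$ only by the entry $\beta_t$. Thus $\sigma_i(Y')\ge\sigma_{i+1}$ for all $i$, and

$$\|\hat X_{\rm proj}\|_{\rm F}^2+\|Z\|_{\rm F}^2=\|S_{\theta_0}(Y')\|_{\rm F}^2\ge\|S_{\theta_0}(Y)\|_{\rm F}^2-(\sigma_1-\theta_0)_+^2=(1-o_{\mathbb P}(1))\|X_{\rm proj}\|_{\rm F}^2.$$

The last step uses (G3), (5), $\sigma_1-\theta_0=\mathcal O_{\mathbb P}(d)$, and $d^2=o(n^{1/4}d^{7/2})$. The squared error is therefore at most $\|Z\|_{\rm F}^2+o_{\mathbb P}(1)\|X_{\rm proj}\|_{\rm F}^2$, and we conclude with (12). ∎

### 3.5 Projection at high accuracy

**Theorem 3.7.** *Assume (3), and suppose that $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(n)$. Then projection onto $\mathcal C_r$ has complexity $L+R$, and Algorithm 1 with floor $0$ attains it.*

*Proof.* Fix $\delta\in\left]0,1\right[$.

*Upper bound.* Let $j=\lceil(1+\delta)R\rceil$, so that $\theta\ge\mu_j$ w.h.p. by (5). We apply Lemma 3.1 with $\varepsilon/n$ in place of $\varepsilon$. This increases $L$ by $\mathcal O(n^{1/3}\ln^{2/3}n)$, which is $o(R)$ by (3). Thus, after $t=(1+\delta+o(1))(L+R)$ products, w.h.p. the vectors

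$$u_i^\perp=u_i-UU^\top u_i\qquad\text{and}\qquad v_i^\perp=v_i-VV^\top v_i$$

have norm at most $\gamma=\sqrt2\varepsilon/n$ for all $i$ such that $\sigma_i>\theta$.

Let $\bar X=UU^\top X_{\rm proj}VV^\top\in\mathcal C_r$ and $N=Y-X_{\rm proj}$. For the same indices $i$, we have $Nv_i=\theta u_i$ and $N^\top u_i=\theta v_i$. Since $\|N\|\le\theta$,

$$u_i^\top Nv_i-(u_i-u_i^\perp)^\top N(v_i-v_i^\perp)=\theta\|u_i^\perp\|^2+\theta\|v_i^\perp\|^2-(u_i^\perp)^\top Nv_i^\perp\le3\theta\gamma^2.$$

The weights $(\sigma_i-\theta)_+$ sum to $r$, so $\langle N,X_{\rm proj}-\bar X\rangle\le3\theta r\gamma^2$. Similarly, $\|X_{\rm proj}-\bar X\|_{\rm F}\le2r\gamma$.

The output $\hat X_{\rm proj}$ is the matrix closest to $Y$ among those in $\mathcal C_r$ of the form $UAV^\top$, and $\bar X$ is one of them. Together with the variational inequality for $X_{\rm proj}$, this gives

$$\begin{aligned}\|\hat X_{\rm proj}-X_{\rm proj}\|_{\rm F}^2&\le\|\hat X_{\rm proj}-Y\|_{\rm F}^2-\|X_{\rm proj}-Y\|_{\rm F}^2\\&\le\|\bar X-Y\|_{\rm F}^2-\|X_{\rm proj}-Y\|_{\rm F}^2\\&=\|\bar X-X_{\rm proj}\|_{\rm F}^2+2\langle N,X_{\rm proj}-\bar X\rangle\\&\le(4r^2+6\theta r)\gamma^2.\end{aligned}$$

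W.h.p., $\|X_{\rm proj}\|_{\rm F}^2\ge r^2/n$ and $\theta/r\le2n^{2/3}$. The squared relative error is then $\mathcal O(n^{-1/3}\varepsilon^2)$, which proves the upper bound.

*Lower bound.* Consider an algorithm making $\lfloor(1-\delta)(L+R)\rfloor$ products. Passing to subsequences, we can assume that $L=o(R)$ or $R=\mathcal O(L)$. In the first case, the algorithm fails w.h.p. by Theorem 3.6 with $\tau=1-\delta/2$. Suppose then that $R=\mathcal O(L)$. By (3), $\ln(1/\varepsilon)$ grows at least like a positive power of $n$.

We first choose $k$ and $m$. Let $k_1=\lceil\Phi((1-\delta)d)/\pi\rceil$ and $k_2=\lceil\Phi((1-\delta/2)d)/\pi\rceil$. By (G3) with $\kappa=0$,

$$\sigma_{k_1}=2\sqrt n-(1-\delta+o_{\mathbb P}(1))d\qquad\text{and}\qquad\sigma_{k_2}=2\sqrt n-(1-\delta/2+o_{\mathbb P}(1))d.\tag{13}$$

In particular, $\sigma_{k_1}-\sigma_{k_2}\ge h$ and $\sigma_{k_2}-\theta\ge h$ w.h.p. Let $m=h/n$. By a union bound, there is a deterministic $k$ with $k_1\le k<k_2$ and $\mathbb P(\sigma_k-\sigma_{k+1}\ge m)\ge1/(2n)$. Take $y$ and $\eta$ as in (10). The left-hand side of (6) is at most $2n^3$, so (6) holds.

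Next, let $k_3=\lceil\Phi(d)\rceil=\mathcal O(R^{3/2}/\sqrt n)=o(R)$. By (5), $\operatorname{rank}X_{\rm proj}\le k_3$ w.h.p. Let $\tilde X$ be a best rank-$k_3$ approximation of the output. With $2k_3$ more products, we can ensure that $U_\perp^\top\tilde X=0$ and $\tilde XV_\perp=0$. Outside an event of vanishing probability, success implies $\|\tilde X-X_{\rm proj}\|_{\rm F}\le2\varepsilon r$, and hence

$$h^2\sum_{i\le k}\|U_\perp^\top u_i\|^2\le\sum_i(\sigma_i-\theta)_+^2\|U_\perp^\top u_i\|^2=\|U_\perp^\top(X_{\rm proj}-\tilde X)\|_{\rm F}^2\le4\varepsilon^2r^2.$$

The same bound holds for the right singular vectors, and $2\varepsilon r/h\le\eta$ for large $n$ by (10).

Finally, the total number of products is $(1-\delta+o(1))(L+R)=\mathcal O(y\sqrt n)$. By (2) and (13),

$$\sigma_k-\mu\le\sigma_{k_1}-\mu=(1-\delta+o_{\mathbb P}(1))\frac L{2\sqrt n},$$

which is at most $y$ w.h.p. The probability of success is thus at most $\mathbb P(\mathcal E)+o(1)$, and it tends to $0$ by Theorem 3.4. ∎

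By (4) and (5), the ratio of the two complexities is

$$\frac{L+R}L=1+(1+o_{\mathbb P}(1))\left(\frac{\pi\operatorname{rank}X_{\rm proj}}{\ln(1/\varepsilon)}\right)^{2/3}.$$

On the unit ball, the rank is of order $n^{1/10}$. Projection is therefore harder than linear minimization by an unbounded factor when $\ln(1/\varepsilon)=o(n^{1/10})$, but this factor is $\mathcal O(n^{1/15})$. When $\ln(1/\varepsilon)/n^{1/10}\to+\infty$, the two complexities are asymptotically equal.

**Remark 3.8.** For $r=1$, $n=10^4$, and $\varepsilon=10^{-16}$, the formulas give $L\approx394$ and $L+R\approx556$, a ratio of about $1.4$. These values evaluate the leading terms only and are not finite-$n$ guarantees.

## A Two estimates on singular values

*Proof of Lemma 3.2.* Let $g=\sigma_k-\sigma_{k+1}$. After division by $s_k-s_{k+1}$, the density in (G1) is a product of positive linear forms and a Gaussian factor on a convex set, so it is log-concave. Marginals of log-concave functions are log-concave [16]. Hence $g$ has density $x\varphi(x)$ on $\left]0,+\infty\right[$, with $\varphi$ log-concave.

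The claim is trivial if $\Delta>m/4$, so suppose that $\Delta\le m/4$. Since $\int_{m/4}^{m/2}x\varphi(x)\,dx\le1$, there is $x_1\in[m/4,m/2]$ with $\varphi(x_1)\le11/m^2$. Let $x_0\in\left]0,\Delta\right]$ and write $\varphi(x_0)=11K/m^2$. If $K\ge e$, then $x_0<x_1$, and log-concavity gives, for all $x\ge m$,

$$\varphi(x)\le\frac{11}{m^2}K^{-(x-x_1)/(x_1-x_0)}\le\frac{11}{m^2}K^{-x/m}.$$

It follows that $\mathbb P(g\ge m)\le11\int_1^{+\infty}zK^{-z}\,dz\le22/K$. Thus $K\,\mathbb P(g\ge m)\le22$, and this inequality also holds if $K<e$. We have shown that $\varphi(x_0)\,\mathbb P(g\ge m)\le242/m^2$ on $\left]0,\Delta\right]$. Integrating against $x_0\,dx_0$ proves the lemma. ∎

*Proof of Lemma 3.3.* We can assume that $p\ge q$. By (G1), for $s>s_2$,

$$(\ln f)'(s)=\sum_{i\ge2}\frac{2s}{s^2-s_i^2}+\frac{p-q}s-s,\tag{14}$$

which is decreasing in $s$. We first show that if $z$ is a fixed positive multiple of $y$, then

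$$(\ln f)'(\mu+z)\ge-(1+o_{\mathbb P}(1))\Phi'(z).\tag{15}$$

Write $s=\mu+z=\mu\cosh\alpha$ with $\alpha>0$. Then $\alpha=(1+o(1))n^{-1/4}\sqrt z$, so

$$\alpha\to0,\qquad n\alpha^3\to+\infty,\qquad2\sqrt n\,\alpha=(1+o(1))\Phi'(z).$$

By the assumption on $2n-p-q$, each of $\sqrt q$, $\mu/2$, and $s/2$ equals $\sqrt n(1+\mathcal O(\alpha^2))$.

Let $T$ be as in (G4). Set $\rho=e^{-\alpha}$, $x=(\rho^{j-1})_{1\le j\le2q}$, and $Q=x^\top(sI-T)x$. A $\chi_\nu$ variable has variance at most $1$, and hence mean at least $\sqrt{\nu-1}$. With the convention $\beta_j=0$ for $j\ge2q$, we get, for large $n$ and all $j\ge1$,

$$\mathbb E\beta_j\ge\frac\mu2+(-1)^{j+1}\frac{\sqrt p-\sqrt q}2-\frac j{\sqrt q}.$$

Since $\sum_{j\ge1}(-1)^{j+1}\rho^{2j-1}\ge0$,

$$\mathbb EQ\le\frac{s-\mu\rho}{1-\rho^2}+\frac2{\sqrt q}\sum_{j\ge1}j\rho^{2j-1}=\frac\mu2e^\alpha+\mathcal O\left(\frac1{\sqrt n\,\alpha^2}\right)=\sqrt n\,(1+\alpha+o(\alpha)).$$

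By independence, $\operatorname{Var}Q\le4\sum_{j\ge1}\rho^{4j-2}=\mathcal O(1/\alpha)=o(n\alpha^2)$. Conditioning does not increase the variance, so $\bar Q=\mathbb E[Q\mid s_1,\dots,s_q]$ satisfies

$$\bar Q\le\sqrt n\,(1+\alpha+o_{\mathbb P}(\alpha)).$$

The event $\{s_1<s\}$ holds w.h.p. by (G2). On this event, $sI-T$ is positive definite, and the Cauchy-Schwarz inequality gives

$$1=x_1^2\le Q\,[(sI-T)^{-1}]_{11}=Q\cdot s\,w_1^\top(s^2I-G^\top G)^{-1}w_1.$$

By orthogonal invariance, the conditional expectation of $s\,w_1^\top(s^2I-G^\top G)^{-1}w_1$ given the singular values is $q^{-1}\sum_is/(s^2-s_i^2)$. Taking square roots and applying the conditional Cauchy-Schwarz inequality, we obtain

$$\sum_{i\ge1}\frac{2s}{s^2-s_i^2}\ge\frac{2q}{\bar Q}\ge2\sqrt n\,(1-\alpha-o_{\mathbb P}(\alpha)).$$

The term $i=1$ is at most $2/(s-s_1)=\mathcal O_{\mathbb P}(1/z)=o_{\mathbb P}(\sqrt n\,\alpha)$. Substituting in (14) proves (15).

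Now fix an integer $K\ge1$ and apply (15) at $z=iy/K$ for $i=1,\dots,K$. W.h.p., $|s_1-\mu|\le y/K$. Since $(\ln f)'$ is decreasing, we have, for all $s\in[s_1,\mu+y]$,

$$\ln\frac{f(s)}{f(s_1)}\ge-(1+o_{\mathbb P}(1))\frac yK\left(\Phi'\Big(\frac yK\Big)+\sum_{i=1}^K\Phi'\Big(\frac{iy}K\Big)\right)\ge-(1+o_{\mathbb P}(1))\left(1+\frac3K\right)\Phi(y).$$

Moreover, as $f$ is the conditional density of $s_1$,

$$\mathbb P\left(f(s_1)\le h/y^2,\ |s_1-\mu|\le y\right)\le2h/y\to0.$$

Thus $f(s_1)\ge h^{-1}(h/y)^2=h^{-1}e^{-o(\Phi(y))}$ w.h.p. Choosing $K>3/\delta$ completes the proof. ∎
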